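# A short proof of cooperative output regulation for networks of parabolic systems with varying parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deutscher (2020) designed an observer-based backstepping regulator under which the outputs of a heterogeneous network of one-dimensional parabolic agents follow a common reference despite local disturbances. This note gives an elementary, self-contained proof of his closed-loop theorem. The hypotheses are his: the coefficients are uniformly Gevrey of order less than two in time, the communication graph is rooted at the reference model, and a bounded gain exponentially stabilizes the ODE part of each disturbance observer. Two misprints in the design formulas are corrected. The proof transforms the plant state rather than its estimate. All estimation errors then reach an agent through one scalar boundary input of a damped heat equation, and one cosine-series estimate gives both stability and regulation. A single iteration lemma solves the kernel equations and the disturbance regulator equations.

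*Key words:* Parabolic systems, multi-agent systems, output regulation, backstepping, separation principle.

## 1 Introduction

When several diffusion processes, such as the zones of a furnace, must follow one reference signal, often only a few of them receive it directly. For finite-dimensional agents the usual remedy has two steps: a network of observers distributes the reference, and each agent solves a local regulation problem [1,2]. Deutscher [3] carried this over to parabolic agents with space- and time-dependent coefficients, building on his time-invariant design [4]. Robust designs for parabolic networks are studied in [5,6], and output feedback with time-invariant kernels in [7]. These works concern other controllers, and I know of no second proof of the main result of [3], its Theorem 8.

The proof in [3] takes the backstepping kernels, their inverses and the convergence of the reference observers from the literature. It solves the disturbance regulator equations by Mikusiński's operational calculus and treats the disturbance observer with analytic semigroups. It then transforms the *observer* state three times. The result is a heat equation with five forcing terms, one of which is a spatial derivative of the observer error. The unbounded operators that arise are handled by results of [4].

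The present proof, for the same controller, rests on three observations.

1. The transformed *plant* state satisfies the target system for every input. The deviation of the input from the ideal state feedback appears only as a Neumann datum.
2. The kernel of the damped Neumann heat equation is bounded by a multiple of $\tau^{-1/2}e^{-\sigma\tau}$. The convolution of this function with itself is $\pi e^{-\sigma\tau}$. These two facts control every boundary value in the closed loop.
3. Both kernel equations and the disturbance regulator equations are instances of one Volterra equation.

No semigroup theory, operational calculus, inverse kernel equations or Gevrey regularity of the decoupling transformation is needed. Apart from basic analysis and linear algebra, the main theorem uses only the solvability of the algebraic Riccati equation. The proof also gives a decay rate for the output error and allows arbitrary $L_2$ initial states.

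The individual devices are known. Working with the state and the estimation error is the classical separation argument [8]. Karafyllis and Krstic [9] treat actuator errors as boundary inputs of a backstepping target system and estimate them through Fourier coefficients. The iteration follows the successive approximations of [10,11,12] and the Gevrey series of [13], and the Riccati argument is Tuna's [14]. The contribution is their combination into a short, complete proof.

Section 2 states the problem. Sections 3–5 treat the three parts of the controller, and Section 6 contains the theorem. Section 7, which the proof does not use, examines the hypothesis on the observer gain.

*Definitions and notation.* A dot and a prime denote derivatives in $t$ and $z$. The norms of $L_2(0,1)$ and $L_\infty(0,1)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. Constants $C$ do not depend on time or on the solution.

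Fix $t_0\ge0$ and $1\le\alpha<2$. A function belongs to the Gevrey class $\mathcal G$ if, for some $M$ and $K$,
$$|\partial_t^mf|\le MK^m m!^\alpha$$
for all $m\ge0$, all $t\ge t_0$ and all values of its space variables. As in the definition in [3], the constants do not depend on the time interval. This class is closed under products and under integration in space.

A function on $[0,1]\times[t_1,\infty)$ is *regular* if it is continuous in $t$ with values in $L_2$, and $\dot f,f',f''$ are square integrable on $(0,1)\times I$ for every compact $I\subset(t_1,\infty)$. In a *solution*, the PDE states are regular, the ODE states are continuous and, for $t>t_1$, locally Lipschitz, and the equations hold for almost every $t$.

## 2 Problem formulation

The agents $i=1,\dots,N$ are
$$
\begin{aligned}
\dot x_i&=\lambda_ix_i''+a_i(z,t)x_i+g_{1,i}^\top(z,t)v_i,\qquad 0<z<1,\\
x_i'(0,t)&=q_i(t)x_i(0,t)+g_{2,i}^\top(t)v_i,\\
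x_i'(1,t)&=q_i^\ell(t)x_i(1,t)+b_iu_i+g_{3,i}^\top(t)v_i,\\
y_i&=c_ix_i(0,t)+g_{4,i}^\top(t)v_i,\qquad \eta_i=\bar c_ix_i(1,t),
\end{aligned}\tag{1}
$$
with input $u_i$, controlled output $y_i$ and measurement $\eta_i$. Here $\lambda_i>0$ and $b_i,c_i,\bar c_i\neq0$. All variable coefficients lie in $\mathcal G$. In $z$, the function $a_i$ is continuous and $g_{1,i}$ is piecewise continuous.

The reference and the disturbances are generated by
$$\dot w=Sw,\qquad r=p^\top w,\qquad \dot v_i=S_{d,i}v_i .$$
The output matrices of the disturbance models have been absorbed into the $g_{j,i}$. The pair $(p^\top,S)$ is observable. Each $S_{d,i}$ is diagonalizable with imaginary spectrum, so $e^{S_{d,i}t}$ is bounded on $\mathbb R$.

The *informed* agents $1,\dots,N_0$ receive $r$ with weights $a_{i0}>0$. An agent $i>N_0$ receives information from agent $j$ when the weight $a_{ij}\ge0$ is positive, where $a_{ii}=0$. The graph is rooted at the reference model: every uninformed agent is reached by a directed path from an informed one. The aim is a stable closed loop with $y_i-r\to0$ for all $i$.

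**Remark.** As in [3], the form (1) covers operators $\lambda(z)\partial_z^2+\phi(z)\partial_z$ on $[0,\ell]$ with $0<\lambda\in C^2$ and $\phi\in C^1$. Take as new coordinate $\bar z=\bar\lambda^{1/2}\int_0^z\lambda^{-1/2}$, with the constant $\bar\lambda$ chosen so that $\bar z(\ell)=1$. The operator becomes $\bar\lambda\partial_{\bar z}^2+\beta\partial_{\bar z}$ with $\beta\in C^1$. Multiplying the state by $\exp\int_0^{\bar z}\beta/(2\bar\lambda)$ removes $\beta$. Both changes are time-independent and boundedly invertible on $L_2$. They preserve the assumptions and leave $u,y,\eta$ unchanged.

## 3 Cooperative reference observer

Each agent estimates $w$ by
$$
\begin{aligned}
\dot{\hat w}_i&=S\hat w_i+a_{i0}l_i(r-p^\top\hat w_i), && i\le N_0,\\
\dot{\hat w}_i&=S\hat w_i+l_wp^\top\textstyle\sum_{j=1}^Na_{ij}(\hat w_j-\hat w_i), && i>N_0 .
\end{aligned}\tag{2}
$$
The stacked errors $e_{w,i}=w-\hat w_i$ satisfy $\dot e_w=A_we_w$. The matrix $A_w$ is block triangular with diagonal blocks $S-a_{i0}l_ip^\top$ and $I\otimes S-\Lambda\otimes l_wp^\top$. Here $\Lambda$ is indexed by $i,j>N_0$, with diagonal entries $d_i=\sum_{j=1}^Na_{ij}$ and off-diagonal entries $-a_{ij}$.

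Since $(p^\top,S)$ is observable, the $l_i$ can be chosen so that the blocks $S-a_{i0}l_ip^\top$ are Hurwitz. For the same reason, the Riccati equation
$$SQ+QS^\top-2\nu Qpp^\top Q+\delta I=0$$
has a solution $Q>0$ for all $\nu,\delta>0$.

**Lemma 1 (Reference observer).** *The eigenvalues of $\Lambda$ have positive real parts. If $\nu>0$ is a lower bound for these real parts, then the above $l_i$ and $l_w=Qp$ make $A_w$ Hurwitz.*

*Proof.* Suppose $\Lambda\xi=\theta\xi$ with $\xi\ne0$ and $\operatorname{Re}\theta\le0$. Put $\xi_j=0$ for $j\le N_0$. For $i>N_0$,
$$d_i|\xi_i|\le|d_i-\theta||\xi_i|\le\textstyle\sum_ja_{ij}|\xi_j| .$$
So if $|\xi_i|$ is maximal, then $|\xi_j|$ is maximal whenever $a_{ij}>0$. Following a path back to an informed agent gives $\xi=0$, a contradiction.

Triangularizing $\Lambda$ reduces the second claim to the matrices $A=S-\theta Qpp^\top$, where $\theta$ is an eigenvalue of $\Lambda$. These are Hurwitz because
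$$AQ+QA^*=-\delta I-2(\operatorname{Re}\theta-\nu)Qpp^\top Q<0.\qquad\square$$

## 4 Local state feedback regulator

The index $i$ is dropped whenever a single agent is considered. Put
$$Lf=\dot f-\lambda f''-af,\qquad H_\mu f=\dot f-\lambda f''+\mu f .$$
For $\mu>0$, the *kernel equations* on $0\le\zeta\le z\le1$ are
$$
\begin{gathered}
\lambda(k_{zz}-k_{\zeta\zeta})=\pm k_t+(a(\zeta,t)+\mu)k,\\
k_\zeta(z,0,t)=q(t)k(z,0,t),\qquad k(z,z,t)=q(t)-\tfrac1{2\lambda}\textstyle\int_0^z(a(s,t)+\mu)\,ds .
\end{gathered}\tag{3}
$$
Since $a$ is merely continuous in space, $k$ is sought in $C^1$ and $k_{zz}-k_{\zeta\zeta}$ is a distributional derivative. The lower sign is needed in Section 5. Here $k$ is the solution for the upper sign, and
$$Tf=f-\textstyle\int_0^zk(z,\zeta,t)f(\zeta)\,d\zeta .$$
With $h=Tg_1+\lambda k(z,0,t)g_2$, the *regulator equations* for $\Pi(z)$ and $\varphi(z,t)$ are
$$
\begin{aligned}
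H_\mu\Pi+S^\top\Pi&=0,& \Pi'(0)&=0,& c\,\Pi(0)&=p,\\
H_\mu\varphi+S_d^\top\varphi&=h,& \varphi'(0,t)&=g_2,& c\,\varphi(0,t)&=-g_4 .
\end{aligned}\tag{4}
$$
The state feedback $\mathcal K$ is defined by
$$
\begin{aligned}
b\,\mathcal K[w,v,x]={}&\Pi'(1)^\top w+(\varphi'(1,t)-g_3)^\top v\\
&+(k(1,1,t)-q^\ell)\,x(1)+\textstyle\int_0^1k_z(1,\zeta,t)x(\zeta)\,d\zeta .
\end{aligned}\tag{5}
$$
This is the design of [3] with two misprints corrected. In [3, (19a)], the matrix $S$ must be the disturbance matrix. In [3, (14a)], the sign of $q^\ell$ must be reversed to obtain the target system [3, (16)].

The next lemma supplies all time-dependent solutions of (3) and (4).

**Lemma 2 (Volterra equation).** *Let $\Omega$ be $[0,1]$ or the triangle $0\le\zeta\le z\le1$. Let $J_1,J_2$ be linear operators on $C(\Omega)$ such that, for all $n\ge0$,*
$$|f|\le z^n/n!\quad\Longrightarrow\quad|J_jf|\le z^{n+j}/(n+j)!\qquad(j=1,2).$$
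*Let $\beta\in\mathbb R$, and let the vector $F_0$ and the matrices $A,B$ be continuous and in $\mathcal G$. Then*
$$F=F_0+J_1(AF)+J_2(\beta\dot F+BF)$$
*has exactly one continuous solution in $\mathcal G$.*

*Proof.* Write the equation as $F=F_0+\mathcal PF$, where $\mathcal P=\mathcal P_1+\mathcal P_2$. The $J_j$ are bounded, so they commute with $\partial_t$. Using maximum norms, choose $M,K$ with
$$|\partial_t^mF_0|\le MK^mm!^\alpha,\qquad|\partial_t^mA|,\ |\partial_t^mB|\le M(K/2)^mm!^\alpha .$$
Say that $f$ has *type $(j,n)$ with constant $E$* if
$$|\partial_t^mf|\le EK^m(m+j)!^\alpha\, z^n/n!\qquad\text{for all }m\ge0 .$$
Then $\dot f$ has type $(j+1,n)$ with constant $KE$. By Leibniz's rule and the inequality $\binom ml\,l!^\alpha(m+j-l)!^\alpha\le(m+j)!^\alpha$, both $Af$ and $Bf$ have type $(j,n)$ with constant $2ME$. Thus $\mathcal P_1f$ has type $(j,n+1)$ and $\mathcal P_2f$ has type $(j+1,n+2)$, each with constant $C_0E$, where $C_0=2M+|\beta|K$.

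Hence $\mathcal P^nF_0$ is a sum of $2^n$ terms of types $(j,n+j)$, $0\le j\le n$, with constant $MC_0^n$. Since $(m+j)!\le2^{m+n}m!\,j!$ and $(n+j)!\ge n!\,j!$,
$$|\partial_t^m\mathcal P^nF_0|\le M(2^\alpha K)^mm!^\alpha\,\frac{(2^{1+\alpha}C_0)^n}{n!^{\,2-\alpha}} .$$
As $\alpha<2$, the series $\sum_n\mathcal P^nF_0$ converges uniformly, with all time derivatives, to a solution in $\mathcal G$. The same bound shows that the difference $F=\mathcal P^nF$ of two solutions vanishes. $\square$

**Lemma 3 (Kernel and regulator equations).** *Equations (3), for either sign, and (4) have unique solutions in $\mathcal G$. The derivatives $k_z,k_\zeta,\varphi'$ are continuous and lie in $\mathcal G$.*

*Proof.* Put $\xi=(z+\zeta)/2$, $\xi_-=(z-\zeta)/2$ and $\Phi=(\pm k_t+(a(\zeta,t)+\mu)k)/\lambda$. Then (3) is equivalent to
$$
\begin{aligned}
k={}&q-\frac1{2\lambda}\Big(\int_0^\xi+\int_0^{\xi_-}\Big)(a(s,t)+\mu)\,ds-q\int_0^{z-\zeta}k(s,0,t)\,ds\\
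&+\int_0^\xi\!\!\int_0^{\xi_-}\Phi(s+s',|s-s'|,t)\,ds'\,ds .
\end{aligned}
$$
Indeed, $\partial_\xi\partial_{\xi_-}=\partial_z^2-\partial_\zeta^2$ gives the PDE, and $\xi_-=0$ gives the diagonal values. All terms except the one with upper limit $z-\zeta$ are even in $\zeta$, which gives the condition at $\zeta=0$. The last two integrals define operators $J_1,J_2$ as in Lemma 2, because
$$\int_0^\xi\!\!\int_0^{\xi_-}\frac{(s+s')^n}{n!}\,ds'\,ds\le\frac{z^{n+2}}{(n+2)!}.$$

The equation for $\Pi$ is an initial value problem for a linear ODE. The equation for $\varphi$ is equivalent to
$$\varphi=-\frac{g_4}c+zg_2+\frac1\lambda\int_0^z(z-s)\big(\dot\varphi+(\mu I+S_d^\top)\varphi-h\big)(s,t)\,ds ,$$
so Lemma 2 applies with $J_1=0$. Differentiating the two integral equations once in space proves the last assertion. $\square$

**Lemma 4 (Volterra transformations).** *Let $z_0\in\{0,1\}$ and $Vf=\int_{z_0}^z\vartheta(z,\zeta,t)f(\zeta)\,d\zeta$. Suppose that $\vartheta,\vartheta_z,\vartheta_\zeta$ and $\Box\vartheta=\vartheta_{zz}-\vartheta_{\zeta\zeta}$ are continuous and in $\mathcal G$. Then $I\pm V$, their inverses and each time derivative of these operators are bounded on $L_2$, uniformly in $t$. The operators $I\pm V$ and their inverses preserve regularity. For $f\in H^2$, with $\vartheta_0(z)=\vartheta(z,z)$,*
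$$(Vf)''-Vf''=2\vartheta_0'f+\int_{z_0}^z\Box\vartheta\,f\,d\zeta+\vartheta(z,z_0)f'(z_0)-\vartheta_\zeta(z,z_0)f(z_0).\tag{6}$$

*Proof.* Since $\|V^n\|\le C^n/(n-1)!$, the inverses are given by Neumann series. The rule for differentiating an inverse bounds their time derivatives. Two differentiations and one integration by parts give
$$(Vf)''=2\vartheta_0'f+\vartheta_0f'-\vartheta_\zeta(z,z_0)f(z_0)+\int_{z_0}^z(\Box\vartheta\,f-\vartheta_\zeta f')\,d\zeta .$$
This holds for smooth $\vartheta$, and for the given one by dilation and mollification. A second integration by parts yields (6). The formula also shows that $V$, which maps $L_2$ boundedly into $H^1$, maps $H^1$ boundedly into $H^2$. Hence $f$ is regular if and only if $f\pm Vf$ is. $\square$

Take $(\vartheta,z_0)=(k,0)$, so that $T=I-V$. Then
$$H_\mu Tf-TLf=T((a+\mu)f)-\textstyle\int_0^zk_tf\,d\zeta+\lambda((Vf)''-Vf'').$$
By (6) and (3), only the boundary terms survive:
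$$H_\mu Tf=TLf+\lambda k(z,0,t)\big(f'(0)-qf(0)\big),\qquad(Tf)'(0)=f'(0)-qf(0).$$
For the plant state, this gives $H_\mu Tx=h^\top v$ and $(Tx)'(0)=g_2^\top v$. By (4), $\Pi^\top w+\varphi^\top v$ satisfies the same two equations. Therefore, *for every input $u$*, the function
$$\varepsilon=Tx-\Pi^\top w-\varphi^\top v$$
satisfies
$$H_\mu\varepsilon=0,\quad\varepsilon'(0,t)=0,\quad\varepsilon'(1,t)=b\big(u-\mathcal K[w,v,x]\big),\quad y-r=c\,\varepsilon(0,t).\tag{7}$$
The last two relations follow directly from (1), (4) and (5).

One estimate for systems of this form suffices. Let $t_1\ge t_0$ be the initial time, and put
$$\tau=t-t_1,\qquad\rho_\sigma(\tau)=\tau^{-1/2}e^{-\sigma\tau}.$$

**Lemma 5 (Target system).** *Let $0<\sigma<\mu$. Consider*
$$H_\mu\varepsilon=F,\qquad\varepsilon'(0,t)=f_0,\qquad\varepsilon'(1,t)=f_1,$$
*where $D=\|F\|+|f_0|+|f_1|$ is $O(\tau^{-1/2})$ on bounded time intervals. Put $Z(t)=\int_{t_1}^t\rho_\sigma(t-s)D(s)\,ds$.*

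(a) *Every solution satisfies*
$$\|\varepsilon(t)\|\le e^{-\mu\tau}\|\varepsilon(t_1)\|+CZ(t),\qquad\|\varepsilon(t)\|_\infty\le C\rho_\sigma(\tau)\|\varepsilon(t_1)\|+CZ(t).$$

(b) *If $f_0,f_1\in H^1_{\rm loc}(t_1,\infty)$, there is exactly one solution for each $\varepsilon(t_1)\in L_2$.*

The proof, by cosine series, is in Appendix A.

## 5 Local disturbance observer

Choose $\bar\mu>0$. Let $\bar k$ solve (3) with the lower sign and with $\bar\mu$ in place of $\mu$. Put $\kappa(z,\zeta,t)=\bar k(\zeta,z,t)$, which is the observer kernel of [3], and
$$Rf=f-\textstyle\int_z^1\kappa(z,\zeta,t)f(\zeta)\,d\zeta .$$
In Lemma 4 this is $R=I+V$ with $(\vartheta,z_0)=(\kappa,1)$. Hence
$$LRf-RH_{\bar\mu}f=-(a+\bar\mu)Rf+\textstyle\int_1^z\kappa_tf\,d\zeta-\lambda((Vf)''-Vf'').$$
Again (6) and (3) leave only boundary terms:
$$
\begin{gathered}
LRf=RH_{\bar\mu}f-\lambda\kappa(z,1,t)f'(1)+\lambda\kappa_\zeta(z,1,t)f(1),\qquad(Rf)(1)=f(1),\\
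(Rf)'(0)-q\,(Rf)(0)=f'(0),\qquad(Rf)'(1)-\kappa(1,1,t)f(1)=f'(1).
\end{gathered}\tag{8}
$$

With $\bar h=R^{-1}(g_1+\lambda\kappa(\cdot,1,t)g_3)$, the *decoupling equations* are
$$H_{\bar\mu}\gamma+S_d^\top\gamma=\bar h,\qquad\gamma'(0,t)=g_2,\qquad\gamma'(1,t)=g_3 .\tag{9}$$

**Lemma 6 (Decoupling equations).** *For every initial value $\gamma(\cdot,t_0)\in H^1$, problem (9) has a unique solution, and this solution is bounded on $[0,1]\times[t_0,\infty)$. The function $\gamma(1,\cdot)$ is smooth for $t>t_0$, and each of its derivatives is bounded for $t\ge t_0+1$.*

The proof is in Appendix A. Only the boundedness of $\gamma$ enters the stability estimate.

Fix such a $\gamma$ and a bounded measurable gain $l_v(t)$. With $\tilde\eta=\eta-\bar c\,\hat x(1,t)$, the observer of [3] is
$$
\begin{aligned}
\dot{\hat v}&=S_d\hat v+l_v\tilde\eta,\qquad L\hat x=g_1^\top\hat v+l_x\tilde\eta,\\
\hat x'(0,t)&=q\,\hat x(0,t)+g_2^\top\hat v,\\
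\hat x'(1,t)&=q^\ell\eta/\bar c+bu+g_3^\top\hat v+l_1\tilde\eta,
\end{aligned}\tag{10}
$$
where $l_1=-\kappa(1,1,t)/\bar c$ and $l_x=R(\gamma^\top l_v)-\lambda\kappa_\zeta(z,1,t)/\bar c$.

Let $e_v=v-\hat v$, $e_x=x-\hat x$ and $\tilde e=R^{-1}e_x$. Then $\tilde\eta=\bar c\,\tilde e(1,t)$. Subtracting (10) from (1) and using (8) gives $\dot e_v=S_de_v-l_v\tilde\eta$ and
$$H_{\bar\mu}\tilde e=\bar h^\top e_v-\gamma^\top l_v\tilde\eta,\qquad\tilde e'(0,t)=g_2^\top e_v,\qquad\tilde e'(1,t)=g_3^\top e_v .$$
By (9), $\gamma^\top e_v$ satisfies the same three equations. So $\bar\varepsilon=\tilde e-\gamma^\top e_v$ obeys
$$
\begin{gathered}
H_{\bar\mu}\bar\varepsilon=0,\qquad\bar\varepsilon'(0,t)=\bar\varepsilon'(1,t)=0,\\
\dot e_v=\big(S_d-\bar c\,l_v\gamma^\top(1,t)\big)e_v-\bar c\,l_v\bar\varepsilon(1,t).
\end{gathered}\tag{11}
$$
Let $\Psi(t,s)$ be the transition matrix of $S_d-\bar c\,l_v\gamma^\top(1,t)$.

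## 6 Cooperative output feedback regulator

Close the loop with $u_i=\mathcal K_i[\hat w_i,\hat v_i,\hat x_i]$. Since $\mathcal K$ is linear, (7) becomes
$$H_\mu\varepsilon=0,\qquad\varepsilon'(0,t)=0,\qquad\varepsilon'(1,t)=f:=-b\,\mathcal K[e_{w,i},e_v,e_x].\tag{12}$$
The closed loop is thus the cascade of $\dot e_w=A_we_w$, (11) and (12).

As in [3], the closed-loop state $x_{\rm co}$ consists of $e_w$ and, for each agent, of $e_v$, $e_x$ and
$$\hat e_x=\hat x-T^{-1}(\Pi^\top\hat w_i+\varphi^\top\hat v).$$
It carries the product of the Euclidean and $L_2$ norms.

**Theorem 7 (Cooperative output regulation).** *Under the assumptions of Section 2, apply $u_i=\mathcal K_i[\hat w_i,\hat v_i,\hat x_i]$ with the observers (2) and (10). Suppose that*

- (H1) *the eigenvalues of $A_w$ have real parts at most $-\mu_w<0$, as Lemma 1 ensures for its choice of gains;*
- (H2) *$\mu_i>0$ and $\bar\mu_i>0$ for all $i$;*
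- (H3) *each $l_{v,i}$ is bounded, and $|\Psi_i(t,s)|\le Ce^{-\mu_{v,i}(t-s)}$ for $t\ge s\ge t_0$, with $\mu_{v,i}>0$.*

*Let $\sigma_*$ be the smallest of the numbers $\mu_w,\mu_i,\bar\mu_i,\mu_{v,i}$. For every $t_1\ge t_0$ and all initial values with $x_i(t_1),\hat x_i(t_1)\in L_2$, the closed loop has a unique solution. For each $\sigma\in(0,\sigma_*)$ there is a constant $C$, independent of $t_1$ and of the initial values, such that for $t>t_1$*
$$
\begin{aligned}
\|x_{\rm co}(t)\|&\le Ce^{-\sigma(t-t_1)}\|x_{\rm co}(t_1)\|,\\
|y_i(t)-r(t)|&\le C(t-t_1)^{-1/2}e^{-\sigma(t-t_1)}\|x_{\rm co}(t_1)\| .
\end{aligned}
$$

The proof is in Appendix A.

Hypotheses (H1)–(H3) are the design conditions of Theorems 1, 4 and 7 of [3], so Theorem 7 above contains [3, Theorem 8]. The further condition $\bar\mu_i\ne\mu_{v,i}$ imposed there is not needed.

## 7 Example

Let $Q_o(t)$ be the matrix with rows $\big((\partial_t+S_d^\top)^m\gamma(1,t)\big)^\top$ for $0\le m<\dim v$. Lemma 6 of [3] asserts that a gain satisfying (H3) exists whenever $\det Q_o(t)\ne0$ for all $t$. This pointwise condition is not sufficient.

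To see this, take scalar $v$, $S_d=0$, $g_1=g_2=g_3=0$, $g_4=1$ and $\gamma(\cdot,t_0)=1$. Then $Q_o(t)=\gamma(1,t)=e^{-\bar\mu(t-t_0)}$ never vanishes. For bounded $l_v$, however,
$$\Psi(t,t_0)=\exp\Big(-\bar c\int_{t_0}^tl_v(s)\,e^{-\bar\mu(s-t_0)}\,ds\Big)$$
does not tend to zero. In fact no controller achieves regulation here, because $v$ shifts $y$ and affects no measured signal.

So (H3) cannot be replaced by the pointwise condition. A uniform version of that condition does imply it, with an explicit gain.

**Proposition 8 (Observer gain).** *If $\liminf_{t\to\infty}|\det Q_o(t)|>0$, then $l_v=\bar c^{-1}e^{S_dt}e^{S_d^\top t}\gamma(1,t)$ satisfies (H3).*

The proof is in Appendix A.

## 8 Concluding remarks

The restriction $\alpha<2$ is used only in Lemma 2, to construct the gains. Once they are available, the stability estimate uses only that the gains and the transformations are bounded. In particular, $q^\ell$ need only be bounded and locally Lipschitz, since it enters the error system only through (5).

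## A Proofs of lemmas and theorems

**Proof of Lemma 5.** Let $\chi_0=1$, $\chi_n=\sqrt2\cos n\pi z$ and $\omega_n=\mu+\lambda\pi^2n^2$. Integration by parts shows that the cosine coefficients of a solution satisfy $\dot\varepsilon_n+\omega_n\varepsilon_n=D_n$, where
$$D_n=F_n+\lambda\big(\chi_n(1)f_1-\chi_n(0)f_0\big),\qquad|D_n|\le CD .$$
Therefore
$$\varepsilon_n(t)=e^{-\omega_n\tau}\varepsilon_n(t_1)+\int_{t_1}^te^{-\omega_n(t-s)}D_n(s)\,ds .\tag{13}$$
Comparison with a Gaussian integral gives
$$\textstyle\sum_ne^{-\omega_n\tau}\le\big(1+(4\pi\lambda\tau)^{-1/2}\big)e^{-\mu\tau}\le C\rho_\sigma(\tau).$$
Summing (13) against $\chi_n$ proves (a), with Parseval's identity for the first term in the $L_2$ bound. Formula (13) also proves uniqueness.

For existence, define $\varepsilon$ by (13). By Minkowski's inequality, its forced part has $L_2$ norm at most $C\int_{t_1}^t(t-s)^{-1/4}D(s)\,ds=O(\tau^{1/4})$. So the initial value is attained.

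For a cutoff $\theta\in C_c^\infty(t_1,\infty)$, put
$$U=\theta\cdot\big(\varepsilon-(z-z^2/2)f_0-z^2f_1/2\big).$$
Its coefficients satisfy $\dot U_n+\omega_nU_n=G_n$, where the $G_n$ are the coefficients of a function that is square integrable in $(z,t)$. Squaring and integrating in time gives $\int(\dot U_n^2+\omega_n^2U_n^2)\,dt=\int G_n^2\,dt$. Summation over $n$ shows that $\dot U$ and $U''$ are square integrable and that $U'$ vanishes at both ends. Hence $\varepsilon$ is a solution. $\square$

**Proof of Lemma 6.** The components of $\Gamma=e^{S_d^\top t}\gamma$ solve the problem of Lemma 5, with $\bar\mu$ in place of $\mu$ and $t_1=t_0$. The data are $e^{S_d^\top t}(\bar h,g_2,g_3)$, and each of their time derivatives is bounded. This gives existence and uniqueness.

By (13), $|\Gamma_n(t)|\le|\Gamma_n(t_0)|+C/\omega_n$. This bound is summable because $\Gamma(\cdot,t_0)\in H^1$, so $\gamma$ is bounded. Writing the integral in (13) as $\int_0^\tau e^{-\omega_ns}D_n(t-s)\,ds$ and differentiating gives
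$$|\partial_t^m\Gamma_n|\le C_m\big(\omega_n^{-1}+\omega_n^me^{-\omega_n\tau}\big).$$
Summing over $n$ proves the remaining claims. $\square$

**Proof of Theorem 7.** By definition,
$$e_x=R(\bar\varepsilon+\gamma^\top e_v),\qquad T\hat e_x=\varepsilon-Te_x+\Pi^\top e_{w,i}+\varphi^\top e_v .$$
The operators $T^{\pm1},R^{\pm1}$ and the functions $\Pi,\varphi,\gamma$ are bounded. So $\|x_{\rm co}\|$ is equivalent, uniformly in $t$, to the norm of the collection $(e_w,\bar\varepsilon,e_v,\varepsilon)$ over all agents.

Write $X\lesssim Y_\sigma$ if, for every $\sigma\in(0,\sigma_*)$, one has $X\le CY_\sigma\|x_{\rm co}(t_1)\|$ with $C$ independent of $t$, $t_1$ and the solution. Since $\sigma$ is arbitrary, $X\lesssim e^{-\sigma\tau}$ implies $X\lesssim\rho_\sigma$. Moreover,
$$\int_0^\tau\rho_\sigma(\tau-s)\rho_\sigma(s)\,ds=\pi e^{-\sigma\tau}.\tag{14}$$

By (H1), and by Lemma 5(a) applied to (11),
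$$|e_w|+\|\bar\varepsilon\|\lesssim e^{-\sigma\tau},\qquad|\bar\varepsilon(1,t)|\lesssim\rho_\sigma .$$
By (H3), $|\Psi(t,s)|\le C\rho_\sigma(t-s)$. Variation of constants in (11), together with (14), gives $|e_v|\lesssim e^{-\sigma\tau}$. Hence
$$\|e_x\|\lesssim e^{-\sigma\tau},\qquad|e_x(1,t)|=|\bar\varepsilon(1,t)+\gamma^\top(1,t)e_v|\lesssim\rho_\sigma .$$
The gains in (5) are bounded, so the boundary input in (12) satisfies $|f|\lesssim\rho_\sigma$. Lemma 5(a) and (14) now give
$$\|\varepsilon\|\lesssim e^{-\sigma\tau},\qquad|y-r|=|c\,\varepsilon(0,t)|\lesssim\rho_\sigma .$$
These are the two estimates of the theorem. They also imply uniqueness.

For existence, solve for $e_w$, $\bar\varepsilon$ and $e_v$ in this order, and define $e_x=R(\bar\varepsilon+\gamma^\top e_v)$. For $t>t_1$, the functions $\bar\varepsilon(1,\cdot)$ and $\gamma(1,\cdot)$ are smooth and $e_v$ is locally Lipschitz. So $f\in H^1_{\rm loc}(t_1,\infty)$, and Lemma 5(b) solves (12). Put $x=T^{-1}(\varepsilon+\Pi^\top w+\varphi^\top v)$ and $\hat x=x-e_x$. Every step that led to (11) and (12) is reversible, so these functions solve the closed loop. $\square$

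**Proof of Proposition 8.** Put $\psi(t)=e^{S_d^\top t}\gamma(1,t)$. In the variable $\xi=e^{-S_dt}e_v$, the unforced $e_v$-equation in (11) reads $\dot\xi=-\psi\psi^\top\xi$. By [15], for bounded continuous $\psi$ this equation is uniformly exponentially stable if $\int_t^{t+\Delta}\psi\psi^\top\,ds\ge\delta I$ for some $\Delta,\delta>0$ and all $t\ge t_0$.

It suffices to verify this inequality with $\Delta=1$ for large $t$. If it fails, there are times $s_j\to\infty$ and unit vectors $\xi_j$ with $\xi_j^\top\psi(s_j+\cdot)\to0$ in $L_2(0,1)$. By Lemma 6 and the Arzelà–Ascoli theorem, each derivative of these functions tends to zero uniformly.

The rows of $W=Q_oe^{S_dt}$ are the transposed derivatives $\psi,\dot\psi,\dots$, so $W(s_j)\xi_j\to0$. But for large $t$ the matrix $W$ is bounded and $|\det W|=|\det Q_o|$ is bounded below. Thus $W^{-1}$ is bounded, a contradiction. $\square$
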